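# k-means++: The Value of Repeated Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

In practice, k-means++ is run several times and the best clustering is kept. Arthur and Vassilvitskii asked how much this helps. We determine the competitive ratio of the best of $T$ trials up to an additive constant, for all $k,T\ge2$. It is $2L+O(1)$, where $L^2e^L=k/\ln T$. The lower bound holds on the real line, even after Lloyd's iterations. We also show that, for every such $T$, no seeding rule based on distances to the chosen centers beats $D^2$ weighting by more than an additive constant. Finally, we find the exchange rate between extra trials and extra centers.

## 1 Introduction

The k-means problem asks for $k$ centers that minimize $\phi$, the total squared distance from $n$ points in $\mathbb R^d$ to their nearest centers. The usual approach is Lloyd's local search [9], seeded by the k-means++ rule of Arthur and Vassilvitskii [2]. A single trial of this rule is now well understood: its competitive ratio is $2\ln k+O(1)$ [11].

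Users often run many trials, however, and Arthur and Vassilvitskii named the effect of doing so as their most important open question. They observed that $2^k$ trials give a constant approximation and asked whether fewer would do. Polynomially many are known not to suffice [3, 4]. To our knowledge, no upper bound improving on a single trial was known for any subexponential number of trials.

We give the whole tradeoff. Let $R(k,T)$ be the supremum, over all data sets, of $E[\min(\phi_1,\dots,\phi_T)]/\phi_{\rm OPT}$, where the $\phi_i$ are the potentials of independent trials.

**Theorem 1.1.** *Let $k,T\ge2$, and define $L>0$ by $ke^{-L}=L^2\ln T$. Then $|R(k,T)-2L|$ is bounded by an absolute constant. This holds whether or not each seeding is followed by Lloyd's algorithm.*

For $\ln T\le k/3$, this reads
$$R(k,T)=2\ln\frac{k}{\ln T}-4\ln\ln\frac{k}{\ln T}+O(1).$$
Thus a second trial lowers the ratio by $4\ln\ln k+O(1)$. After that, squaring the number of trials gains only an additive constant. The number of trials needed for expected ratio $\alpha$ is
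$$\exp\big(\Theta(k\,e^{-\alpha/2}/\alpha^2)\big),$$
provided that $\alpha$ and $ke^{-\alpha/2}/\alpha^2$ exceed a suitable constant. In particular, $2^{\varepsilon k}$ trials give a constant ratio for every fixed $\varepsilon>0$, and $2^{o(k)}$ trials do not.

The same lower bound applies to every seeding rule that sees only distances to the centers it has chosen, so $D^2$ weighting is optimal in this class up to an additive constant. We also extend the theorem to k-median, and to trials with $\Delta$ extra centers. There the equation becomes $ke^{-L}=L^2\ln T+L\Delta$. In the worst case, then, $T$ trials are worth about $L\ln T$ extra centers.

### 1.1 Related work

The original bound for one trial was $8(\ln k+2)$ [2]. Makarychev, Reddy and Shan [10] reduced the leading constant to 5, and Kaplan and Naori [7] reduced it to about 2.618. Reddy [11] found the exact ratio, which is $2H_{k-1}+2$ for $k\ge19$.

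The closest work on repeated trials is by Brunsch and Röglin [4]. They constructed data on which k-means++ has ratio $\Omega(\log k)$ with overwhelming probability. Bhattacharya, Jaiswal and Ailon [3] did so in the plane. The qualitative negative answer is theirs. Our main contribution is the upper bound, together with lower bounds sharp enough to meet it.

A constant ratio can also be obtained from $\Omega(k)$ extra centers [1, 13] or from swaps [5, 8], and with constant probability from a random choice of $k$ [12]. For one trial with $\Delta>0$ extra centers, the dependence on $\Delta$ is known [7, 10], with a leading constant between 2 and about 2.618.

Our proof borrows three ideas. Charging a wasted center at the average cost of an uncovered cluster is Dasgupta's form [6] of the argument in [2]. Lemma 3.2, and the use of a harmonic clock with it, adapt Reddy's argument [11] that later samples repair a badly placed center. Setting aside poor samples in Section 5 follows the balancing method of Kaplan and Naori [7]. We prove each in the form we need.

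## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be the data, with repeated points allowed, and fix an optimal clustering. If $\phi_{\rm OPT}=0$, every trial is optimal, so we assume $\phi_{\rm OPT}>0$. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 The k-means++ algorithm

Let $D(x)$ be the distance from $x$ to the nearest center chosen so far, and put $q_x=D(x)^2$. The algorithm picks its first center uniformly from $\mathcal X$, and each later one with probability proportional to $q_x$. Lloyd's iterations cannot increase $\phi$, so we ignore them in upper bounds.

Write $\phi(A)=\sum_{x\in A}q_x$. An optimal cluster $A$ is *covered* if it contains a chosen center. Let $\phi_A^*$ be its optimal cost and $\mu$ its center of mass, and put $r_x=\|x-\mu\|$ and $\rho=D(\mu)$. Then
$$|D(x)-\rho|\le r_x,\qquad \sum_{y\in A}\|x-y\|^2=\phi_A^*+|A|r_x^2 .$$
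A superscript $x$ marks a quantity evaluated after $x$ is added as a center.

**Lemma 2.1** ([2]). *The mean of $\phi^x(A)$ is at most $2\phi_A^*$ if $x$ is uniform in $A$, and at most $8\phi_A^*$ if $x$ is drawn from $A$ with weights $q_x$. A full trial satisfies $E[\phi]\le8(\ln k+2)\phi_{\rm OPT}$.*

We also use Ville's inequality: a nonnegative supermartingale with initial mean $m$ ever exceeds $z$ with probability at most $m/z$.

### 2.2 The best of T trials

Let $P$ be the law of one trial. The best of $T$ trials is at least as good as one sample from any law close enough to $P$.

**Lemma 2.2.** *If $T^{-1/2}\le dQ/dP\le T^{1/2}$, then $P(\phi>z)^T\le Q(\phi>z)$ for all $z$.*

*Proof.* Let $s=P(\phi>z)$. If $s^{T-1}\le T^{-1/2}$, then $s^T\le T^{-1/2}s\le Q(\phi>z)$. Otherwise,
$$1-s^T=(1-s)(1+s+\dots+s^{T-1})\ge(1-s)T^{1/2}\ge Q(\phi\le z).\qquad\square$$

## 3 The best of T trials is (2L + O(1))-competitive

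**Theorem 3.1.** *With $L$ as in Theorem 1.1, $R(k,T)\le2L+C$.*

We construct a process that knows the optimal clustering and steers k-means++ slightly away from its mistakes. We show that this process has low cost, and that its law is close enough to $P$ for Lemma 2.2.

We begin with two lemmas about one optimal cluster $A$. Both hold for any nonempty set of current centers. The first says that a small change to the weights improves the factor 8 in Lemma 2.1 to 2.

**Lemma 3.1.** *There are weights $0\le q_x^\circ\le48q_x$ on $A$, with total $\phi(A)$, such that*
$$\sum_{x\in A}q^\circ_x\big(\phi^x(A)-2\phi_A^*\big)\le0,\qquad \sum_{x\in A:\,q_x>0}\frac{(q_x^\circ-q_x)^2}{q_x}\le256\,\phi_A^*.$$

*Proof.* If $\phi(A)\le2\phi_A^*$, take $q^\circ=q$. Otherwise let $S=\{x\in A:D(x)\ge\rho/2\}$. Outside $S$ we have $r_x\ge\rho-D(x)>D(x)$. Viewing $D$ as a vector indexed by $A$, we get
$$\|D-\rho\mathbf 1_S\|_2\le\sqrt{\phi_A^*}<\sqrt{\phi(A)/2}.$$
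Since $\|D\|_2^2=\phi(A)$, it follows that $\rho^2|S|\ge\phi(A)/12$. Set $q^\circ=\phi(A)/|S|$ on $S$ and $0$ elsewhere. On $S$, we have $q_x^\circ\le12\rho^2\le48q_x$.

A uniform center from $S$ serves $S$ at expected cost at most $2\sum_{y\in S}r_y^2$. Every other point $y$ already costs at most $r_y^2$. This proves the first inequality.

The vector $\sqrt{q^\circ}$ is $\rho\mathbf 1_S$ rescaled to have the norm of $D$, so $\|\sqrt{q^\circ}-D\|_2\le2\sqrt{\phi_A^*}$. The second inequality follows from $(q_x^\circ-q_x)^2/q_x\le(1+\sqrt{48})^2(\sqrt{q_x^\circ}-D(x))^2$. $\square$

Next we define a function $V_A(\tau)$. Informally, it bounds the number of centers that $A$ will waste during time $\tau$ if each point $x$ is picked at rate $q_x$. For $x,y\in A$, put
$$e_x=|A|r_x^2-\phi_A^*,\qquad b_y=\frac{\max(0,-e_y)}{\phi_A^*}\in[0,1],\qquad \Lambda_x=\sum_{y\in A}b_y\|x-y\|^2,$$
with $b_y=0$ if $\phi_A^*=0$. Let $g_x(\tau)=e_x\tau$ if $e_x\le0$, and $g_x(\tau)=e_x\tau/(1+\Lambda_x\tau/2)$ otherwise.

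For uncovered $A$, set $V_A(\tau)=2\phi_A^*\tau$. For covered $A$, set
$$V_A(\tau)=\min\Big\{\phi(A)\tau,\quad 2\phi_A^*\tau+1,\quad \min_{\text{centers }c\in A}\big(2\phi_A^*\tau+g_c(\tau)\big)\Big\}.$$
Each branch is nonnegative, nondecreasing and concave on $\tau\ge0$, and hence so is $V_A$. Once $A$ is covered, adding centers cannot increase $V_A$.

**Lemma 3.2.** *Let $\tau\ge0$.*

*(a) Whether or not $A$ is covered, $\sum_{x\in A}q_x\big(V_A^x(\tau)-2\phi_A^*\tau\big)\le2\phi_A^*$.*

*(b) If $A$ is covered, then $V_A$ has a supergradient $s_A\ge0$ at $\tau$ with $\sum_{x\in A}q_x\big(1+V_A^x(\tau)-V_A(\tau)\big)\le s_A$.*

*Proof.* For (a), it suffices to show $\sum_xq_xg_x(\tau)\le2\phi_A^*$. Let $B=\sum_yb_y$. The $e_x$ sum to zero, so the positive ones sum to $\phi_A^*B$. We may assume $B,\tau>0$.

Fix $x$ with $e_x>0$, and let $z=\Lambda_x\tau/2>0$. For each $y$, the triangle inequality gives $q_x\le(1+z)(q_y+\|x-y\|^2/z)$. Averaging with weights $b_y/B$,
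$$\frac{q_x}{1+z}\le\frac1B\Big(\sum_yb_yq_y+\frac2\tau\Big).$$
Multiply by $e_x\tau$ and sum. The points with $e_x>0$ contribute at most $\phi_A^*\tau\sum_yb_yq_y+2\phi_A^*$. The other points contribute exactly $-\phi_A^*\tau\sum_yb_yq_y$, which proves (a).

For (b), let $s_A$ be the derivative of a branch that attains the minimum at $\tau$. The sum in (b) is always at most $\phi(A)$. This settles the first branch, and also the branch of a center $c$ with $e_c\le0$, since $\phi(A)\le2\phi_A^*+e_c$. For the second branch, the claim is (a).

There remains the branch of a center $c$ with $e_c>0$. As it attains the minimum, $g_c(\tau)\le1$. If $b_x>0$ then $g_x(\tau)\le0$, so every $x$ satisfies $V_A^x(\tau)-V_A(\tau)\le-b_xg_c(\tau)$. With $z=\Lambda_c\tau/2$, the sum in (b) is therefore at most
$$\sum_x\|x-c\|^2\big(1-b_xg_c(\tau)\big)=2\phi_A^*+e_c\frac{1-z}{1+z}\le2\phi_A^*+\frac{e_c}{(1+z)^2}=s_A.\qquad\square$$

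We now define the steered process. Scale the data so that $\phi_{\rm OPT}=1$, put $M=ke^{-L}=L^2\ln T$, and assume for now that $L$ is at least a large absolute constant $L_0$.

Let $u$ be the number of uncovered clusters and $U$ their total cost. Let $N$ be the total cost of the covered clusters. Let $j$ count the *wasted* centers, those chosen in an already covered cluster. There are $k-u+j$ centers in all.

The process keeps a counter $H=0$, a clock $\kappa=L+3$ and a discount $\theta=1$. Let $f$ be the probability of its choices so far divided by their probability under $P$. Steering ends when the process is *released*, and until then its strength is
$$\lambda(H)=\max\Big\{0,\ \ln\frac{M}{\max\{1,(H-2L)/302\}}\Big\}.$$

1. Choose the first center uniformly.
2. Halt if $j=u$, or $U\le L/100$, or $\kappa<1$.
3. Before release, set $\lambda=\lambda(H)$ and $h=L/(L+\lambda)$. After release, set $h=1$. Choose a center with weights $hq_x$ on covered clusters and $hq_x+(1-h)q_x^\circ$ on uncovered ones. The total weight is $W=U+hN$.
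4. If the center covers a new cluster, subtract $\delta=\theta h/\max(1,u-1)$ from $\kappa$. Before release, whichever center was chosen, add $h(N+1)/W$ to $H$. Both updates use the values from before the choice.
5. If $|\ln f|>\frac14\ln T$ for the first time, release the process and set $\lambda^*=\lambda$ and $\theta=h$. Return to Step 2.

After halting, choose any remaining centers by ordinary $D^2$ weighting. Call the resulting law $Q$. Put $\lambda^*=0$ if there is no release, so that $1/\theta=1+\lambda^*/L$ at the halt in either case.

Define the *price* $\pi=\theta U/u$, with $\pi=0$ if $u=0$. Let $Y$ and $N^*$ be the values of $j\pi$ and $N$ at the halt.

**Lemma 3.3.** *$E_Q[Y]\le2L+6$ and $E_Q[N^*]\le8$.*

*Proof.* By Lemmas 2.1 and 3.1, $N+8\sum_{A\text{ uncovered}}\phi_A^*$ is a supermartingale with initial mean at most 8. This gives the second claim. For the first, let
$$\Phi(\pi,\kappa)=j\pi+\sum_A\pi V_A(\kappa/\pi),$$
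extended to $\pi=0$ by continuity. Since each $V_A$ is concave and nonnegative, $\Phi$ is concave and nondecreasing in $\pi$. After Step 1, Lemma 2.1 gives $E[\Phi]\le2(L+3)$. It remains to show that $\Phi$ is a supermartingale.

Suppose the next center lies in an uncovered cluster $A$. The new price is at most
$$\pi_A=\theta\,\frac{U-\phi(A)}{\max(1,u-1)}.$$
Apply Lemma 3.2(a) to the weights $hq_x$. Apply Lemma 3.1, with $V_A^x(\tau)\le\phi^x(A)\tau$, to the weights $(1-h)q_x^\circ$. The weighted sum of the new values of $\Phi$ over $x\in A$ is then at most
$$\phi(A)\,\Phi(\pi_A,\kappa-\delta)+2h\phi_A^*\pi_A .$$
We have $h\pi_A\le U\delta$, and Cauchy–Schwarz gives $\sum_A\phi(A)\pi_A\le U\pi$. By Jensen's inequality, the uncovered clusters together contribute at most
$$U\Phi(\pi,\kappa-\delta)+U\delta\sum_{A\text{ uncovered}}2\phi_A^*\ \le\ U\Phi(\pi,\kappa)-U\delta\sum_{A\text{ covered}}s_A,$$
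where the supergradients are taken at $\kappa/\pi$.

A center in a covered cluster increases $j$ by one and does not raise the price. By Lemma 3.2(b), these choices contribute at most
$$hN\Phi(\pi,\kappa)+h\pi\sum_{A\text{ covered}}s_A.$$
Since $h\pi\le U\delta$, the two contributions total at most $W\Phi(\pi,\kappa)$. $\square$

The next lemma shows that a clock of length $L+3$ is enough.

**Lemma 3.4.** *With $Q$-probability at least $1-7e^{-L}$, the clock never falls below 1.*

*Proof.* Index the executions of Step 3 by $i$. Step $i$ is wasted with probability $h_iN_i/W_i$, so $\exp(\frac12\sum_ih_iN_i/W_i-j)$ is a supermartingale. Except with probability $e^{-L}$, the steps taken so far therefore always satisfy
$$\sum_i h_iN_i/W_i\le2(j+L).\tag{1}$$

Now let $S$ be a union of $s$ optimal clusters. While all of them are uncovered, step $i$ picks from $S$ with probability $\phi_i(S)/W_i$. Hence $\exp(\sum_i\phi_i(S)/W_i)$, multiplied by the indicator that all of them are still uncovered, is a supermartingale. It exceeds $(k/s)^se^{sL}$ with probability at most $(s/k)^se^{-sL}$. There are at most $(ek/s)^s$ choices of $S$, and costs only decrease. So, except with probability $\sum_{s\ge1}e^{s(1-L)}\le6e^{-L}$, we have whenever $u\ge1$ that
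$$U\sum_i1/W_i\le u\big(\ln(k/u)+L\big).\tag{2}$$

Assume (1) and (2). The numbers $\eta_i=\theta_ih_i\le1$ are nondecreasing, and they are constant from the releasing step on. We show by induction that $\eta_i\ln(k/u_i)\le L$.

By the definitions of $\lambda$ and $M$, it suffices that $H\le302u_i+2L$ before step $i$. At the first step, $H=0$. At a later step, $u_{i-1}\le2u_i$, so the inductive hypothesis gives $\eta_{i-1}\ln(k/u_i)\le L+1$. Every earlier step that added to $H$ had $h\le\eta_{i-1}$. Using $j<u_i$ and $U>L/100$,
$$H\le2(j+L)+\eta_{i-1}\frac{u_i(\ln(k/u_i)+L)}{L/100}\le302u_i+2L.$$
This completes the induction. The amount removed from the clock through step $i$ is thus at most
$$\eta_i\sum_{v=u_i}^{k-1}\frac1{\max(1,v-1)}\le\eta_i\big(\ln(k/u_i)+2\big)\le L+2.\qquad\square$$

It remains to compare $Q$ with $P$.

**Lemma 3.5.** *We always have $|\ln f|\le\frac38\ln T$. Moreover, $Q(\lambda^*\ge y)\le Ce^{-y/3}$ for all $y>0$.*

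*Proof.* One step multiplies $f$ by a factor between $h$ and $(1+47(1-h))/h$. It therefore changes $\ln f$ by at most $48\lambda/L\le48(\ln M)/L$. Since $\ln M=2\ln L+\ln\ln T$, this is at most $\frac18\ln T$ when $L\ge L_0$. After release $f$ is constant, which proves the first claim.

For the second, we may assume $y\le\ln M$. Let $I$ be the initial run of steps, up to and including any releasing step, that have $\lambda_i\ge y$. Let $d_i$ be the increment of $H$ at step $i$. Since $U\ge1$, we have $d_i\le1$. Comparing with the integral of $(1+\lambda(z-1))^3$ over $z\ge0$ gives
$$\sum_{i\in I}(1+\lambda_i)^3d_i\le(2L+303)(1+\ln M)^3+302M\int_y^\infty(1+t)^3e^{-t}\,dt\le CMe^{-y/3}.\tag{3}$$
The last step uses $L\le2\sqrt M$ and $M^{2/3}\le Me^{-y/3}$.

Let $1+\chi_i$ be the conditional $Q$-mean of the factor by which step $i$ multiplies $f$. By Lemma 3.1,
$$1+\chi_i\le\frac{U+N}{W^2}\Big(U+h^2N+256(1-h)^2\Big).$$
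Now $(U+N)(U+h^2N)=W^2+(1-h)^2UN$ and $W\ge U\ge1$, so
$$\chi_i\le257(1-h)^2\,\frac{N+1}{W}=257\,\frac{(1-h)^2}{h}\,d_i\le257\,\frac{\lambda_i^2}{L^2}\,d_i.$$
By (3), $\sum_{i\in I}\chi_i$ is at most the deterministic quantity $v=Ce^{-y/3}\ln T$.

The reciprocal of each factor has conditional mean 1, so $(f+1/f)\exp(-\sum_i\chi_i)$ is a supermartingale. Stopping at the end of $I$ gives $E_Q[f+1/f-2]\le2(e^v-1)$. The quantity $f+1/f-2$ is nonnegative. If $\lambda^*\ge y$, it is at least $(T^{1/4}-1)(1-T^{-1/4})$.

For $v\le\frac14\ln T$, convexity gives $e^v-1\le(4v/\ln T)(T^{1/4}-1)$, and hence $Q(\lambda^*\ge y)\le51v/\ln T$. For larger $v$ this bound is trivial. $\square$

We now combine the lemmas.

*Proof of Theorem 3.1.* First let $L\ge L_0$. Let $G$ be the event that the clock never falls below 1 and $\lambda^*\le L/100$. Lemmas 3.4 and 3.5 give $L^2Q(G^c)\le C$ and $E_Q[\lambda^*]\le C$.

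On $G$, the process halts with $U\le L/100$, or with $j=u$ and hence $U=Y/\theta$. The final potential therefore satisfies
$$\phi\le N^*+Y(1+\lambda^*/L)+\max(0,L/100-Y).$$
Put $a=2L+6$. On $G$ we have $Y\lambda^*/L\le3\lambda^*+|Y-a|/100$, and the last term above is at most $|Y-a|/100$. So on every outcome,
$$\min(\phi,L^2)-a\le(Y-a)+\tfrac1{50}|Y-a|+N^*+3\lambda^*+L^2\mathbf 1_{G^c}.\tag{4}$$

A final reweighting removes the term $|Y-a|$. Let $\omega=1-\frac1{40}\operatorname{sign}(Y-a)$, and define $Q'$ by $dQ'/dQ=\omega/E_Q[\omega]$. Then
$$\omega\big((Y-a)+\tfrac1{50}|Y-a|\big)\le Y-a,$$
so (4) and Lemma 3.3 give $E_{Q'}[\min(\phi,L^2)]\le2L+C$. Since $41/39<2^{1/8}$, Lemma 3.5 shows that $Q'$ satisfies the hypothesis of Lemma 2.2. Integrating that lemma over $0\le z<L^2$,
$$E[\min(\phi_1,\dots,\phi_T,L^2)]\le2L+C.$$

Dropping the cap $L^2$ adds at most $E_P[\phi]\cdot P(\phi>L^2)^{T-1}$. By Lemma 2.1, $E_P[\phi]\le C(L+\ln T)$. If $\ln T\le L$, Markov's inequality bounds the product by $C$. Otherwise we use $Q'(\phi\le L^2)\ge\frac12$, which gives $P(\phi\le L^2)\ge\frac12T^{-1/2}$. The product is then at most $C(\ln T)e^{-\sqrt T/4}\le C$.

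Finally, suppose $L<L_0$. Reducing $T$ by one cannot lower $R(k,T)$, and it raises $L$ by less than 1. Reduce $T$ until $L\ge L_0$ or $T=2$. In the first case the bound just proved gives $R\le C$. If instead $T=2$ and $L<L_0$, then $k$ is bounded and Lemma 2.1 applies. $\square$

## 4 A matching lower bound

We give two constructions, each with ratio at least $2L-10$. We may assume $L\ge5$. Both rest on the same estimate.

**Lemma 4.1.** *Let $\nu\ge\frac15L^2\ln T$. Let $S$ and $F$ each be binomial or Poisson, with means between $\nu(1-e^{-L}/2)$ and $\nu$, and suppose $Z\ge\min(S,F)$. Then any $T$ copies of $Z$, independent or not, satisfy $E[\min_iZ_i]\ge\nu(1-4.7/L)$.*

*Proof.* For $s>0$, we have $E[e^{-sZ}]\le2\exp\big(-s\nu(1-e^{-L}/2)+s^2\nu/2\big)$. By Jensen's inequality, $E[\min_iZ_i]\ge-s^{-1}\ln(T\,E[e^{-sZ}])$. Optimizing $s$ gives the lower bound
$$\nu(1-e^{-L}/2)-\sqrt{2\nu\ln(2T)}\ \ge\ \nu\big(1-0.2/L-\sqrt{20}/L\big).\qquad\square$$

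The proof uses only $E[e^{-sZ}]$, which is continuous in the law of $Z$. We may therefore analyze the constructions in a limit, and the gap between 4.7 and 5 absorbs the error.

**Theorem 4.1.** *There is a data set on the real line on which the best of $T$ trials, each followed by Lloyd's algorithm, has expected potential at least $(2L-10)\phi_{\rm OPT}$.*

*Proof.* Let $m=\lfloor k/3\rfloor$, $\nu=me^{-L}$ and $\gamma=e^{-L}/L$. Place the following $k-m$ groups far apart:

- $m$ heavy groups, each consisting of $w$ coincident points and one more point at distance 1;
- $m$ light groups, each consisting of two points at squared distance $\gamma$;
- $k-3m$ isolated points.

Giving each heavy group two centers and every other group one shows that $\phi_{\rm OPT}\le m\gamma/2=\nu/(2L)$.

Let the separation, and then $w$, tend to infinity. The first $k-m$ centers fall one in each group, and in a heavy group they fall on the repeated point. The last $m$ centers are drawn without replacement from $m$ points of weight 1 and $m$ points of weight $\gamma$. Let $Z$ be the number of weight-1 points missed, which equals the number of weight-$\gamma$ points drawn.

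Generate the draws from independent exponential clocks whose rates are the weights. At time $L$, let $S$ count the weight-1 clocks that have not rung, and let $F$ count the weight-$\gamma$ clocks that have. If the $m$-th ring comes before time $L$, then $Z\ge S$. Otherwise $Z\ge F$. The means of $S$ and $F$ are $\nu$ and $m(1-e^{-\gamma L})$, so Lemma 4.1 applies.

Lloyd's algorithm never moves a center out of its group. Thus $Z$ heavy groups keep a single center, and each costs at least $w/(w+1)$. In the limit, the ratio of a trial is at least $2LZ/\nu$, and the result follows. $\square$

Theorems 3.1 and 4.1 prove Theorem 1.1. We next show that changing the weights cannot help.

A *seeding rule* picks $k$ data points one at a time. Each choice may be random, and may depend arbitrarily on $k$, $T$, the labels of the points, and the distances from all points to the centers already chosen. This includes $D^\ell$ weighting for every $\ell$.

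**Theorem 4.2.** *For every seeding rule, there is a Euclidean data set on which the best of $T$ independent seedings has expected potential at least $(2L-10)\phi_{\rm OPT}$.*

*Proof.* Let $\nu=(k-1)e^{-L}$ and $\Gamma=\nu/L\ge1$. Take a regular simplex of side 1. Put $w$ points on each of $k-1$ heavy vertices, and one point on each of $\lfloor\Gamma w\rfloor$ further vertices. Serving the single points from their center of mass shows that $\phi_{\rm OPT}\le\Gamma w/2$.

Label the points at random. The rule learns only which points coincide with its centers, and we may assume it never picks one of those. Each choice is then uniform among the remaining points.

As $w\to\infty$, the choices occur in the order given by a rate-1 clock for each heavy vertex and a rate-$\Gamma$ Poisson process for the single points. At time $L$, let $S$ count the clocks that have not rung and $F$ the Poisson arrivals. Both have mean $\nu$.

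If $v$ heavy vertices are missed, then $Z=v+1$ single points are chosen, and $Z\ge\min(S,F)$ as before. The limiting ratio is at least $2+2v/\Gamma\ge2LZ/\nu$. Lemma 4.1 gives the bound on average over labelings, and hence for some labeling. $\square$

## 5 Generalizations

We first let each trial choose $k+\Delta$ centers, while $\phi_{\rm OPT}$ still refers to $k$ centers. Call the resulting ratio $R(k,T,\Delta)$. We use the known bound that, for $\Delta\ge1$, one trial has expected ratio at most $5\big(2+\frac1{2e}+\max\{0,\ln(2k/\Delta)\}\big)$ [10].

**Theorem 5.1.** *Let $k,T\ge2$ and $\Delta\ge0$, and define $L>0$ by $ke^{-L}=L^2\ln T+L\Delta$. Then $|R(k,T,\Delta)-2L|\le C$.*

*Proof.* In the construction of Theorem 4.1, at least $\min(S,F)-\Delta$ weight-1 points are now missed. Since $\Delta\le5\nu/L$, the ratio is at least $2L-20$.

For the upper bound, suppose first that $L\Delta\le L^2\ln T$. Setting $\Delta=0$ then raises $L$ by at most $\ln2$, so Theorem 3.1 suffices. Otherwise $M=ke^{-L}$ satisfies $L^2\ln2\le M\le2L\Delta$. The bound from [10] gives $E[\phi]\le C(L+1)$, so we may assume $L\ge L_0$. It suffices to treat $T=2$.

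Run the process of Section 3 with the unmodified weights $q_x$, so that $W=U+N$. We now use $h$ to decide which mistakes to pay for with extra centers. A covered cluster may hold a *pardon*, in which case we set $V_A(\tau)=2\phi_A^*\tau$. Put $\varepsilon=1/(1+\lambda)$, and call $x\in A$ *remote* if $r_x>\varepsilon\rho/9$. When $x\in A$ is chosen, proceed as follows.

- If $A$ is covered and holds no pardon, increase $j$ with probability $h$. Otherwise spend an extra center.
- If $A$ is uncovered or holds a pardon, leave $j$ unchanged and remove any pardon. If $x$ is remote, then with probability $1-h$ spend an extra center to give $A$ a new pardon.

Release the process when $\Delta$ extra centers have been spent. It then halts with at most $k+\Delta$ centers. In the update of $H$ and in (1), replace $N$ by the cost $N'$ of the covered clusters without pardons. Lemma 3.4 and (3) hold as before.

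We check Lemma 3.3. The non-remote points are the points of $A$ nearest to $\mu$, and their weights differ by a factor of at most $1+\varepsilon$. Their weighted mean of $\phi^x(A)\le\phi_A^*+|A|r_x^2$ is thus at most $(2+\varepsilon)\phi_A^*$. Use this in place of Lemma 3.1, noting that a new pardon leaves $V_A$ unchanged. The resulting excess in $\Phi$ is at most $(1-h)\varepsilon\phi_A^*\kappa\le2\phi_A^*$ per unit weight of non-remote choices.

To absorb it, add $2\phi_A^*$ to $\Phi$ for each cluster that is uncovered or holds a pardon. A non-remote choice removes this term. The remaining weighted increase from choices in a pardoned cluster is at most $2h\phi_A^*\pi$, and the clock offsets it by $2\phi_A^*U\delta$. All other terms are as before, so $E[Y]\le2L+8$. Lemma 2.1 still gives $E[N^*]\le8$.

A remote point has $q_x\le100r_x^2/\varepsilon^2$. Step $i$ therefore spends an extra center with probability at most
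$$(1-h)\,\frac{N'+100(1+\lambda_i)^2}{W}\le\frac{100(1+\lambda_i)^3d_i}{L}.$$
By (3) and Markov's inequality, $\Pr(\lambda^*\ge y)\le CMe^{-y/3}/(L\Delta)\le Ce^{-y/3}$. The proof of Theorem 3.1 now applies with $Q=P$, $a=2L+8$ and $E_P[\phi]\le CL$. $\square$

Next we consider k-median in an arbitrary metric space, where $q_x=D(x)$ and optimal centers may lie anywhere in the space.

**Theorem 5.2.** *With $L$ as in Theorem 1.1, the best of $T$ trials of $D^1$ seeding has worst-case ratio $2L+O(1)$ for k-median.*

*Proof.* Let $\mu$ be the optimal center of $A$, so that $\phi_A^*=\sum_xr_x$. Lemma 2.1 remains true [2, Section 5]. Geometry entered Section 3 otherwise only through Lemmas 3.1 and 3.2.

For Lemma 3.1, use the same construction. When $\phi(A)>2\phi_A^*$, we have $\|D-\rho\mathbf 1_S\|_1\le\phi_A^*<\phi(A)/2$. This gives $q^\circ\le4q$ and $\|q^\circ-q\|_1\le2\phi_A^*$, so the second sum is at most $6\phi_A^*$. The first inequality follows as before from $d(x,y)\le r_x+r_y$.

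For Lemma 3.2, keep only the first two branches of $V_A$. Split $q_x$ into $a_x=\max(0,\rho-r_x)$ and a remainder between $0$ and $2r_x$. Since $a_x$ is nonincreasing in $r_x$ and $\phi^x(A)\le\phi_A^*+|A|r_x$, Chebyshev's sum inequality gives $\sum_xa_x(\phi^x(A)-2\phi_A^*)\le0$. Using the first branch for $a_x$ and the second for the remainder proves (a). Part (b) follows as before.

For the lower bound, use the uniform metric of Theorem 4.2, with one further location at distance $1/2$ from all data points. $\square$

Finally, when $\ln T$ is much larger than $k$, the additive constant in Theorem 1.1 hides how the ratio approaches 2. Lemma 3.1 describes this range too.

**Theorem 5.3.** *Let $k\ge2$ and $0<\varepsilon<1/3$. On every data set, one k-means++ seeding has $\phi\le(2+2\varepsilon)\phi_{\rm OPT}$ with probability at least $(\varepsilon/192)^k$. On some data sets, this probability is at most $2^k(3\varepsilon)^{(k-1)/2}$.*

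*Proof.* Let $\phi_{\rm OPT}=1$. After a uniform first center, use the weights of Step 3 with $h=0$ until $U\le\varepsilon$. This takes at most $k-1$ steps. By Lemma 3.1, $N+2\sum_{A\text{ uncovered}}\phi_A^*$ is a supermartingale with initial mean at most 2. It stays at most $2+\varepsilon$ with probability at least $\varepsilon/3$. On that event $\phi\le2+2\varepsilon$, and each step multiplies $f$ by at most $48(1+N/U)\le192/\varepsilon$. This proves the first claim.

For the second, take the simplex of Theorem 4.2 with $\Gamma=(k-1)/(3\varepsilon)$ and $w$ large. Success requires at least $(k-1)/2$ of the $k$ choices to be heavy vertices, and each choice is heavy with conditional probability at most $3\varepsilon$. $\square$

## 6 Conclusion and future work

We have determined, up to an additive constant, what repeated trials do for the worst case of k-means++. We have also shown that no seeding rule using the same information does better.

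The results are asymptotic. The constant in the upper bound is very large, and we have run no experiments, so we make no claim about the best number of trials on typical data.

Two questions remain. The first is to find the exact constant in the exponent $\Theta(ke^{-\alpha/2}/\alpha^2)$. The second is whether Theorem 5.1 holds for a single trial with $\Delta\ge1$. Our proof needs a second trial to remove the term $|Y-a|$ and the cap in (4).
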